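\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\one}{\mathbf{1}}
\newcommand{\smax}{s_{\max}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\Ex}{\mathbb{E}}

\title{A Short Proof of Large Cluster Recovery in the\\ Stochastic Block Model with Unbalanced Communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic block model (SBM) is the standard model of a random graph with hidden communities. Mukherjee, Peng and Zhang [NeurIPS 2023] proved that a large cluster can be recovered exactly in polynomial time, whatever the number and the sizes of the other clusters. We give a short proof of their theorem, with weaker hypotheses and a stronger conclusion. Our algorithm approximates the normalized adjacency matrix in spectral norm by a matrix with entries in $[0,1]$ and bounded row sums. It then picks one row and corrects it by repeated voting. The only probabilistic tool is Bernstein's inequality. The rest of the proof is deterministic, and it uses neither sample splitting nor eigenvector perturbation.

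With a sharper standard bound on the norm of a random matrix, the same argument removes the multiplicative logarithm from the size threshold, which answers a question of the same authors. For constant edge probabilities, it recovers every cluster larger than a constant times $\sqrt n$.
\end{abstract}

\section{Introduction}
Graph clustering asks for groups of vertices that are better connected to each other than to the rest of the graph. Algorithms for this task are commonly analyzed in the stochastic block model \cite{HLL83}, whose large literature is surveyed in \cite{Abbe18}. We work with the following version.

\begin{definition}[The $\SBM(n,k,p,q)$ model]
Let $0\le q<p\le 1$, and let a set $V$ of $n\ge2$ vertices be divided into unknown clusters $V_1,\dots,V_k$. A graph from $\SBM(n,k,p,q)$ joins each pair of distinct vertices independently, with probability $p$ when they share a cluster and with probability $q$ when they do not.
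\end{definition}

An algorithm is given the graph together with $p$ and $q$. It \emph{recovers} $V_i$ if it outputs exactly this set. Throughout, logarithms are natural and
\[
\smax:=\max_i|V_i|,\qquad \rho:=\frac{\sqrt{p(1-q)}}{p-q}.
\]

The classical guarantees \cite{McS01,Vu18} need every cluster to be large. Ailon, Chen and Xu \cite{ACX13} allowed small clusters, provided that a gap separates the small sizes from the large ones. Mukherjee, Peng and Zhang removed this assumption. Their main theorem is the following.

\begin{theorem}[{\cite[Theorem 1.2]{MPZ23}}]\label{thm:mpz}
Let $G$ be drawn from $\SBM(n,k,p,q)$. Suppose that (1) $\smax\ge 2^{13}\rho\sqrt n\log n$, and (2) $\max\{p(1-p),q(1-q)\}=\Omega(\log n/n)$. Then a polynomial time algorithm recovers a cluster of size at least $\smax/7$ with probability at least $1-n^{-2}$.
\end{theorem}

We know of three proofs of results of this type \cite{MPZ23,MZ24,ZC24}. In each, much of the work goes into controlling the dependence between the edges at one vertex and an object computed from the graph. This suggests two questions, the second of which was posed in \cite{MPZ23}.
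\begin{enumerate}
\item \emph{Does Theorem~\ref{thm:mpz} have a proof in which this dependence plays no role?}
\item \emph{Can the multiplicative factor $\log n$ in the size threshold be reduced?}
\end{enumerate}

\subsection{Our contributions}
The answer to both questions is yes. Our main contribution is a short proof of the following form of Theorem~\ref{thm:mpz}.

\begin{theorem}[Recovering one large cluster]\label{thm:main}
Let $G$ be drawn from $\SBM(n,k,p,q)$ with $\smax\ge 1000\rho\sqrt{n\log n}$. Then a deterministic polynomial time algorithm recovers a cluster of size at least $0.93\,\smax$ with probability at least $1-n^{-4}$.
\end{theorem}

Since $2^{13}\log n\ge 1000\sqrt{\log n}$ for all $n\ge 2$, this implies Theorem~\ref{thm:mpz} with its stated constants. It holds for all $0\le q<p\le1$, and it does not use condition (2).

\paragraph{Recovering more clusters.}
The deterministic part of the proof still applies after recovered clusters are deleted. Combining it with a sharper norm bound gives the following.

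\begin{theorem}[Recovering all large clusters]\label{thm:all}
There are an absolute constant $c$ and a deterministic polynomial time algorithm with the following property. Given $G$ drawn from $\SBM(n,k,p,q)$, with probability at least $1-n^{-2}$ it outputs a list of true clusters that includes every cluster of size at least $c\,(\rho\sqrt n+\rho^2\log n)$.
\end{theorem}

The logarithm now appears only in an additive term. This threshold is $O(\rho\sqrt{n\log n})$ whenever $\rho\sqrt{n\log n}\le n$. For constant $p$ and $q$ it is $O(\sqrt n)$. The case $p=1$, $q=1/2$ contains the planted clique problem, so under the planted clique conjecture the order $\sqrt n$ cannot be lowered in general.

\subsection{Our techniques}

\paragraph{Previous SBM algorithms.}
The proof in \cite{MPZ23} splits $V$ at random into four parts. It computes a singular subspace from two of them, projects the vertices of a third, and samples centers until a ball around one is dominated by a single cluster. Two votes then extend the ball to a cluster, and a separate test rejects bad centers. Mukherjee and Zhang \cite{MZ24} have a very simple algorithm, which compares rows of a power of the centered adjacency matrix. Its analysis needs entrywise bounds for polynomials of logarithmic degree in the noise, and loses further logarithmic factors. Zurek and Chen \cite{ZC24} recover all clusters above a threshold of order $\sqrt{pn\log n}/(p-q)$ with a trace-regularized semidefinite program. They determine the block structure of its optimum, using a leave-one-out argument and new eigenvalue perturbation bounds for clusters near the threshold.

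\paragraph{High-level idea of our algorithm.}
After a shift and a rescaling, the adjacency matrix becomes $B=M+E$. Here $M$ is the $0/1$ matrix that records which pairs share a cluster, and $E$ is noise of spectral norm at most some $\eta\ll\smax$. We look for \emph{any} matrix $X$ that has three properties in common with $M$: its entries lie in $[0,1]$, its row sums are at most about $\smax$, and $\norm{B-X}=O(\eta)$. These constraints are convex.

Let $V_1$ be a largest cluster. Testing $X-M$ against the indicator of $V_1$ shows that some row of $X$ puts mass $\smax-O(\eta)$ on $V_1$. That row has used almost all of its allowed sum, so it puts mass $O(\eta)$ on all the other clusters together. For this reason their number and their sizes do not matter.

The quadratic form of $B$ picks out a row that is concentrated on one large cluster. A round of voting then divides the error by $64$. This last statement holds for all vectors near the cluster simultaneously, so every round may use the same edges.

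\subsection{Other related work}
The closest proof in outline is that of Cole, Friedland and Reyzin \cite{CFR17}, for equal cluster sizes and constant $p,q$. Cole \cite{Cole19} extended it to unequal clusters that are all large. They find one good column of a spectral projector by averaging, select a column by a score, and finish with a vote. We keep this outline and replace the projector by the matrix $X$, so that no eigenvalue gap is needed.

The individual ingredients also have precedents. Steinhardt, Valiant and Charikar \cite{SVC16} use the same box and row-sum constraints for crowdsourcing, with a linear objective and a nuclear norm bound. A spectral norm constraint on the residual appears in the matrix Dantzig selector \cite{CP11}. Correcting an approximate solution by logarithmically many rounds of voting goes back at least to Alon and Kahale \cite{AK97}, and \cite{WLZS21} gives a contraction analysis in the SBM. The solver in Lemma~\ref{lem:fit} is the relaxation method \cite{Agm54,MS54}, and deleting recovered clusters is the peeling strategy of \cite{ACX13}. What we add is the observation that the row-sum and spectral constraints together isolate a large cluster, with no assumption on the others.

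\paragraph{Layout of the paper.}
Section~\ref{sec:prelim} fixes notation and records two tail bounds. Section~\ref{sec:alg} presents the algorithm and proves Theorem~\ref{thm:main}, and then Theorem~\ref{thm:all}. Section~\ref{sec:conclusion} lists some remaining questions.

\section{Preliminary Notations and Tools}\label{sec:prelim}

\paragraph{Notations for vectors and matrices.}
For $S\subseteq V$ and $x\in\mathbb R^V$, let $\one_S$ be the indicator vector of $S$, and let $x(S):=\sum_{v\in S}x_v$. The spectral and Frobenius norms of a matrix are $\norm{\cdot}$ and $\norm{\cdot}_F$. Let $A$ be the adjacency matrix of $G$, and define
\[
B_{uv}:=\frac{A_{uv}-q}{p-q}\ \ (u\ne v),\qquad B_{vv}:=1,\qquad
M:=\sum_{i=1}^k\one_{V_i}\one_{V_i}^\top,\qquad E:=B-M .
\]
The matrix $M$ consists of all-ones diagonal blocks, so $\norm M=\smax$. The matrix $E$ is symmetric with zero diagonal, and its entries above the diagonal are independent with mean zero. Each of $p(1-p)$, $q(1-q)$ and $p-q$ is at most $p(1-q)$. Therefore
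\begin{equation}\label{eq:entries}
\Ex[E_{uv}^2]\le\rho^2\qquad\text{and}\qquad |E_{uv}|\le \frac1{p-q}\le\rho^2 .
\end{equation}
In particular, $\rho\ge1$.

\begin{theorem}[Matrix Bernstein inequality {\cite[Theorem 1.4]{Tropp12}}]\label{thm:bernstein}
Let $Z_1,\dots,Z_N$ be independent random symmetric $d\times d$ matrices with $\Ex Z_j=0$, $\norm{Z_j}\le R$ and $\norm{\sum_j\Ex Z_j^2}\le\nu$. Then for all $t>0$,
\[
\Pr\Big[\big\|\textstyle\sum_jZ_j\big\|\ge t\Big]\le 2d\exp\Big(-\dfrac{t^2}{2(\nu+Rt/3)}\Big).
\]
\end{theorem}

\begin{lemma}\label{lem:tails}
For all $t>0$, $v\in V$ and $1\le i\le k$,
\begin{align}
\Pr\big[\norm E\ge t\big]&\le 2n\exp\Big(-\frac{t^2}{2\rho^2(n+t/3)}\Big),\label{eq:norm}\\
\Pr\big[|(E\one_{V_i})_v|\ge t\big]&\le 2\exp\Big(-\frac{t^2}{2\rho^2(|V_i|+t/3)}\Big).\label{eq:row}
\end{align}
\end{lemma}
\begin{proof}
Write $E=\sum_{u<w}E_{uw}(e_ue_w^\top+e_we_u^\top)$, where the $e_u$ are the standard basis vectors. By \eqref{eq:entries}, the summands have norm at most $\rho^2$, and their expected squares add up to a diagonal matrix with entries at most $\rho^2n$. Theorem~\ref{thm:bernstein} gives \eqref{eq:norm}. Its case $d=1$, applied to $\sum_{u\in V_i}E_{vu}$, gives \eqref{eq:row}.
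\end{proof}

\section{The algorithm in the SBM}\label{sec:alg}
Algorithm~\ref{alg:main} receives $B$ and a bound $\eta$ on the noise. Line~\ref{line:m} estimates $\smax$, Line~\ref{line:fit} fits the matrix $X$, Line~\ref{line:select} selects a row, and Line~\ref{line:vote} corrects it. The matrix $X$ need not be symmetric.

\begin{algorithm}[ht]
\caption{\textsc{FitAndVote}$(B,\eta)$: Recovering one large cluster}\label{alg:main}
\begin{algorithmic}[1]
\State\label{line:m} Pick $m$ with $\norm B+\eta\le m\le\norm B+2\eta$, and let $K:=\{z\in[0,1]^V: z(V)\le m\}$.
\State\label{line:fit} Find a matrix $X$ with every row in $K$ and $\norm{B-X}\le2\eta$.
\State\label{line:select} Let $x$ be a row of $X$ that maximizes $x^\top Bx$.
\State\label{line:vote} Repeat $\lceil\log n\rceil$ times: replace $x$ by the indicator vector of $\{v:(Bx)_v\ge m/2\}$.
\State Return $\{v:x_v=1\}$.
\end{algorithmic}
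\end{algorithm}

\subsection{The analysis of Algorithm~\ref{alg:main}}
The following definition collects everything we need from the random graph. It makes sense for any symmetric matrix $B$ indexed by a partitioned set, with $E=B-M$.

\begin{definition}[Good matrix]\label{def:good}
For $\eta\ge1$, the matrix $B$ is \emph{$\eta$-good} if
\[
\smax\ge200\eta,\qquad \norm E\le\eta,\qquad\text{and}\qquad \norm{E\one_{V_i}}_\infty\le \smax/4\ \text{ for every } i.
\]
\end{definition}

In the next three lemmas, $B$ is a fixed $\eta$-good matrix. Then $\norm B$ differs from $\norm M=\smax$ by at most $\eta$, and so
\begin{equation}\label{eq:m}
200\eta\le\smax\le m\le\smax+3\eta .
\end{equation}

\paragraph{Finding the matrix $X$.}
By \eqref{eq:m} every row of $M$ lies in $K$, and $\norm{B-M}\le\eta$. Thus Line~\ref{line:fit} only requires minimizing the convex function $\norm{B-X}$ over an explicit polytope to within an additive $\eta$. The ellipsoid method does this in polynomial time \cite{GLS88}. For completeness we give a direct method, in which a singular value decomposition (SVD) counts, as usual, as a polynomial time operation.

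\begin{lemma}\label{lem:fit}
Start from $X=0$. While $\norm{B-X}>2\eta$, take unit vectors $a,b$ with $a^\top(B-X)b>2\eta$, add $\eta\,ab^\top$ to $X$, and replace each row by its Euclidean projection onto $K$. This process stops within $n^2/\eta^2$ steps.
\end{lemma}
\begin{proof}
At each step $a^\top(M-X)b>\eta$, because $\norm E\le\eta$. Hence
\[
\norm{M-X-\eta\,ab^\top}_F^2=\norm{M-X}_F^2-2\eta\,a^\top(M-X)b+\eta^2<\norm{M-X}_F^2-\eta^2 .
\]
The projection does not increase the distance to $M$, since $K$ is convex and contains the rows of $M$. At the start, $\norm{M-X}_F^2\le n^2$.
\end{proof}

The projection of a vector onto $K$ is explicit: subtract $\theta$ from every entry and clip to $[0,1]$, using the least $\theta\ge0$ that makes the sum at most $m$. On an input that is not good, we stop and return $\emptyset$ if the step bound is exceeded. The algorithm therefore always runs in polynomial time.

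\paragraph{The selected row is close to a large cluster.}
The next lemma is the main step.

\begin{lemma}\label{lem:row}
Let $x$ be the row chosen in Line~\ref{line:select}. There is a cluster $C$ with $|C|\ge m-14\eta$ and $\norm{x-\one_C}_1\le28\eta$.
\end{lemma}
\begin{proof}
Let $V_1$ be a largest cluster. Since $\norm{X-M}\le3\eta$,
\[
\one_{V_1}^\top X\one_{V_1}\ge \smax^2-3\eta\,\smax .
\]
Averaging over the $\smax$ rows indexed by $V_1$, we find a row $y$ of $X$ with $y(V_1)\ge\smax-3\eta\ge m-6\eta$.

Every $z\in K$ satisfies $z^\top Mz=\sum_iz(V_i)^2$ and $|z^\top Ez|\le\eta\norm z_2^2\le\eta m$. Let $C$ be a cluster that maximizes $x(C)$. Using $x(V)\le m$ and then $x^\top Bx\ge y^\top By$, we get
\[
m\cdot x(C)\ \ge\ x^\top Mx\ \ge\ y^\top My-2\eta m\ \ge\ (m-6\eta)^2-2\eta m\ \ge\ m(m-14\eta).
\]
So $|C|\ge x(C)\ge m-14\eta$. Both $|C|$ and $x(V)$ are at most $m$, and hence
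\[
\norm{x-\one_C}_1=|C|+x(V)-2x(C)\le28\eta.\qedhere
\]
\end{proof}

\paragraph{Voting leads to exact recovery.}
A vertex can be misclassified only if the noise is large at that vertex, and the bound on $\norm E$ limits the number of such vertices.

\begin{lemma}\label{lem:vote}
Let $C$ be a cluster with $|C|\ge m-14\eta$, and let $x\in[0,1]^V$ be any vector with $\norm{x-\one_C}_1\le28\eta$. Then the indicator vector $x'$ of $\{v:(Bx)_v\ge m/2\}$ satisfies $\norm{x'-\one_C}_1\le\norm{x-\one_C}_1/64$.
\end{lemma}
\begin{proof}
We have $B\one_C=|C|\one_C+E\one_C$. So $(B\one_C)_v$ is at least $3m/4-14\eta$ for $v\in C$, and at most $m/4$ for $v\notin C$. In both cases it lies on the correct side of $m/2$, with a margin of at least $m/4-14\eta\ge36\eta$.

Put $d:=x-\one_C$, and let $v$ be a vertex at which $x'$ and $\one_C$ differ. Then $|(Bd)_v|\ge36\eta$. The entries of $M$ are $0$ or $1$, so $|(Md)_v|\le\norm d_1\le28\eta$. Thus $|(Ed)_v|\ge8\eta$. Summing the squares over all such $v$ gives
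\[
64\eta^2\norm{x'-\one_C}_1\le\norm{Ed}_2^2\le\eta^2\norm d_2^2\le\eta^2\norm d_1,
\]
where the last step uses $\norm d_\infty\le1$.
\end{proof}

\begin{corollary}\label{cor:det}
If $B$ is $\eta$-good, then Algorithm~\ref{alg:main} returns a cluster of size at least $0.93\,\smax$.
\end{corollary}
\begin{proof}
The cluster $C$ of Lemma~\ref{lem:row} has size at least $\smax-14\eta\ge0.93\,\smax$. Lemma~\ref{lem:vote} applies in every round of Line~\ref{line:vote}, since the error never grows. After the last round, $\norm{x-\one_C}_1$ is an integer and is at most $n\cdot64^{-\log n}<1$. Hence $x=\one_C$.
\end{proof}

It remains to check that the random matrix is good.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:main} with $\eta:=5\rho\sqrt{n\log n}$. By hypothesis, $1\le\eta\le\smax/200\le n$. For $t=\eta$, both exponentials in Lemma~\ref{lem:tails} are therefore at most $\exp(-\eta^2/(3\rho^2n))\le n^{-8}$. Take a union bound over \eqref{eq:norm} and the at most $n^2$ instances of \eqref{eq:row}. Except with probability $(2n+2n^2)n^{-8}\le n^{-4}$, we have $\norm E\le\eta$ and $\norm{E\one_{V_i}}_\infty\le\eta\le\smax/4$ for all $i$. Then $B$ is $\eta$-good, and Corollary~\ref{cor:det} applies.
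\end{proof}

\subsection{An improved threshold for all large clusters}
This subsection is not needed for Theorems~\ref{thm:mpz} and~\ref{thm:main}. We replace \eqref{eq:norm} by the following bound of Bandeira and van Handel.

\begin{theorem}[{\cite[Corollary 3.12 and Remark 3.13]{BvH16}}]\label{thm:bvh}
There is an absolute constant $c_0$ with the following property. Let $Z$ be a random symmetric $n\times n$ matrix whose entries on and above the diagonal are independent with mean zero. Suppose that $|Z_{uv}|\le R$ for all $u,v$, and that $\sum_v\Ex Z_{uv}^2\le\nu$ for all $u$. Then for all $t\ge0$,
\[
\Pr\big[\norm Z\ge c_0\sqrt\nu+t\big]\le n\exp\big(-t^2/(c_0R^2)\big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Let $c_1:=\max\{c_0,6\}$, and set
\[
\eta:=c_1(\rho\sqrt n+\rho^2\log n),\qquad t_i:=\tfrac14\max\{|V_i|,200\eta\}.
\]
Apply Theorem~\ref{thm:bvh} with $\nu=\rho^2n$, $R=\rho^2$ and $t=c_1\rho^2\log n$. It gives $\Pr[\norm E>\eta]\le n\exp(-6\log^2n)\le n^{-3}$. Since $|V_i|\le4t_i$ and $t_i\ge300\rho^2\log n$, inequality \eqref{eq:row} gives
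\[
\Pr\big[|(E\one_{V_i})_v|\ge t_i\big]\le2\exp\big(-t_i/(9\rho^2)\big)\le2n^{-33}.
\]
So with probability at least $1-n^{-3}-2n^{-31}\ge1-n^{-2}$, we have $\norm E\le\eta$ and $\norm{E\one_{V_i}}_\infty\le t_i$ for all $i$. Assume from now on that this holds.

Write $B_U$ and $E_U$ for the principal submatrices on $U\subseteq V$. The algorithm starts from $U=V$ and runs for at most $n$ rounds. While $U\neq\emptyset$ and $\norm{B_U}\ge201\eta$, it outputs the set \textsc{FitAndVote}$(B_U,\eta)$ and deletes this set from $U$.

Suppose that $U$ is a union of clusters, the largest of which has size $s_U$. Since $\norm{E_U}\le\eta$, the numbers $\norm{B_U}$ and $s_U$ differ by at most $\eta$. If the loop continues, then $s_U\ge200\eta$, and every $V_i\subseteq U$ satisfies $\norm{E_U\one_{V_i}}_\infty\le t_i\le s_U/4$. Thus $B_U$ is $\eta$-good. By Corollary~\ref{cor:det} the round outputs a true cluster, and $U$ remains a union of clusters. When the loop ends, either $U$ is empty or $s_U<202\eta$. This proves the theorem with $c=202c_1$.
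\end{proof}

\section{Conclusion}\label{sec:conclusion}
Exact recovery of a large cluster follows deterministically from two properties of the noise: its spectral norm is small, and so is its sum between any vertex and any cluster. We leave two directions open.
\begin{enumerate}
\item The algorithm of \cite{MPZ23} computes a single SVD, while the solver in Lemma~\ref{lem:fit} may compute $O(n)$ of them for our choices of $\eta$. Can a suitable matrix $X$ be found with polylogarithmically many?
\item Like that of \cite{MPZ23}, our algorithm is given $p$ and $q$. It uses them only to form $B$ and $\eta$. Is there an equally short proof when they are unknown?
\end{enumerate}

\end{document}
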